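\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\cell}{\operatorname{cell}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Sampling Rates for Learning Tanh Neural Networks\\with Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grohs and Tr\"odler (2026) proved that deep $\tanh$ networks cannot be learned in $L^p$ from $m$ quantized samples faster than at the Monte Carlo rate $m^{-1/p}$, for $m$ up to an exponential in the depth. We determine how far this bound can be improved when the depth $L$ and the gain of a layer are polynomial in the width $B$. Put $\Lambda=B^2L^2\ln B$. For quantizers with finitely many levels, and over an exponential range of $m$, the optimal relative error is $\big(\Lambda/(m\ln(em/\Lambda))\big)^{1/p}$, up to constants and the rounding error. The logarithm is gained only by methods that are both adaptive and randomized: without either property the optimal error is of order $(\Lambda/m)^{1/p}$. If the quantizer only flushes small values to zero, the factor $\Lambda$ disappears and $m^{-1/p}$ is the exact order.
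\end{abstract}

\section{Introduction}

Approximation theory describes in detail which functions a neural network of a given size can represent; see \cite{DLM} for the $\tanh$ activation. A learning algorithm, however, sees only finitely many values of its target, each with finite precision. Even when the target is itself a network of known architecture, these values may say little about it.

Berner, Grohs, and Voigtlaender \cite{BGV} made this precise for ReLU networks by hiding a compactly supported bump between the sampling points. Networks with $\tanh$ activation are analytic, so they contain no such bumps. Indeed, $2P+1$ generic exact values determine a network with $P$ parameters \cite{Sontag,Amir,GT2}. Grohs and Tr\"odler \cite{GT} showed that hardness returns once values below a threshold $\e_p$ are rounded to zero. They sharpen a coarse bump by a fixed-point iteration until its tails are invisible. For networks with coefficients bounded by $c$ in $\ell^q$, this gives the $L^p$ error bound
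\begin{equation}\label{eq:GT}
\err\;\ge\; c\,\frac{\sqrt{\tilde c^2-1}}{4\tilde c}\Big(\frac{\Omega}{2^{1+2/s}\sqrt s}\Big)^{s/p}m^{-1/p},\qquad \tilde c=B^{1-2/q}c .
\end{equation}
Here $\Omega<1$, the integer $s$ is at most the input dimension $d$, and the number $m$ of samples may be as large as roughly $\tilde c^{\,sL/2}$.

The prefactor in \eqref{eq:GT} never exceeds $c$, however wide or deep the network is. Moreover, the bound is the same for all algorithms and for all ways of rounding the values above $\e_p$. We therefore ask: what is the true minimax error in this regime, and does it depend on the type of algorithm or on the quantizer?

A larger lower bound requires many bumps at independent positions, which raises two difficulties. First, the positions have to be stored in the weights. Bit extraction does this efficiently for ReLU networks \cite{BMM,BHLM,VYS}, and the metric entropy of ReLU networks with bounded weights is known up to constants \cite{OB}. The usual transfer to sigmoidal activations \cite{KS} simulates linear units and thresholds by means of very large weights, which the norm constraint forbids.

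The second difficulty is specific to the model of \cite{GT}. An adaptive algorithm that has found one bump can run a bisection on its flank and locate a jump of the quantized value, gaining one binary digit per sample. Since the network is analytic, this location generally depends on all parameters, including those that store the other bumps. An influence of size $2^{-k}$ may thus become visible after about $k$ samples, however coarse the quantizer is. It is not enough to push interactions between bumps below $\e_p$.

We resolve the first difficulty by computing with exponentially small signals and decoding the stored numbers with an expanding map. For the second, we make every bump a copy of a fixed profile up to a doubly exponentially small error, using fixed points that are superattracting of high order. The resulting lower bounds are matched by algorithms. The following is a special case of Theorem~\ref{thm:main}.

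\begin{theorem}[Simplified main result]\label{thm:simple}
Fix $q\in(2,\infty]$, $c>0$ and $k\ge1$. There is a constant $C$ with the following property. Consider $\tanh$ networks on $[0,1]^d$ of width $B\ge\max\{2d,C\}$ and depth $C\le L\le B^k$, with coefficients bounded by $c$ in $\ell^q$. Put
\[
R=cB^{1-1/q},\qquad \Lambda=B^2L^2\ln B .
\]
Let samples be rounded to the nearest multiple of $2\e_p$, with ties towards zero, where $\exp(-B^{L/C})\le\e_p/R\le\frac12$. Then, for $1\le p<\infty$ and $\Lambda\le m\le B^{L/C}$, the optimal $L^p$ error of adaptive randomized methods is within a factor $C$ of
\[
\e_p+R\left(\frac{\Lambda}{m\ln(em/\Lambda)}\right)^{1/p}.
\]
For adaptive deterministic methods, and for nonadaptive randomized methods, it is within a factor $C$ of $\e_p+R(\Lambda/m)^{1/p}$.
\end{theorem}

The number $R$ is the order of the largest possible output. For example, take $p=2$, $q=\infty$, $c=2$ and a negligible $\e_p$. Then \eqref{eq:GT} is at most $m^{-1/2}$, whereas the true error has order $B^2L\sqrt{\ln B/(m\ln(em/\Lambda))}$. For fixed $p$, a relative error $\e$ costs about $\Lambda\e^{-p}$ samples if the method is deterministic or nonadaptive, and about $\Lambda\e^{-p}/\ln(1/\e)$ samples otherwise.

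We also show that such an improvement needs an assumption on the quantizer. For one of the quantizers admitted in \cite{GT}, the optimal error has order $\e_p+Rm^{-1/p}$. In the generality of that paper, therefore, the best one can do is to replace the prefactor in \eqref{eq:GT} by a constant multiple of $R$, and we prove this bound as well.

Our algorithms adapt known ideas. For Boolean concept classes, membership queries reduce the number of mistakes of the halving algorithm by a logarithmic factor \cite{BCGKT,BGHM}; see also \cite{Heg}. We combine a real-valued version of this device with chaining. Lower bounds of order $1/\e$ for learning with chosen examples go back to \cite{ER}, and an advantage of adaption that appears only under randomization is known for certain linear problems \cite{Hei}. The main new contribution is the family of matching lower bounds for $\tanh$ networks.

\section{Preliminaries}

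We work in the setting of \cite{GT}, which extends that of \cite{BGV}.

\subsection{Notation}
We write $\sigma=\tanh$ and $\sigma_a(x)=\tanh(ax)$, and $\sigma_a^{\,t}$ is the $t$-fold iterate of $\sigma_a$. The $\ell^q$ norm of a matrix is taken entrywise. Lebesgue measure is denoted by $\vol$, the norm of $L^p([0,1]^d)$ by $\|\cdot\|_p$, and the indicator of a statement by $\one[\cdot]$. We often use $|\sigma(z)-z|\le|z|^3/3$. Table~\ref{tab} lists the main quantities.

\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$\tilde c=B^{1-2/q}c$&gain of a layer\\
$R=B^{1-1/q}c$&output scale\\
$P\le 2B^2L$&number of parameters (for $d\le B$)\\
$\Lambda=B^2L^2\ln B$&order of the number of bits that a network can store\\
$\e_p$, $\delta_Q$&threshold and rounding error of the quantizer\\
\bottomrule
\end{tabular}
\caption{Frequently used quantities.}\label{tab}
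\end{table}

\subsection{Adaptive (randomized) algorithms}

\begin{definition}[Methods and optimal errors]
Let $Q\colon\R\to\R$. A \emph{deterministic method} $A$ with $m$ samples chooses each of the points $x_1,\dots,x_m\in[0,1]^d$ as a function of the preceding answers $Q(u(x_i))$. It returns an element $A(u)\in L^p$ that depends only on the answers. It is \emph{nonadaptive} if the points are fixed in advance.

A \emph{randomized method} with budget $m$ draws a deterministic method at random, independently of $u$. The expected number of samples is at most $m$, and the output is measurable for every $u$.

For a class of functions, $\err^{MC}_m$ is the infimum of $\sup_u\E\|u-A(u)\|_p$ over all randomized methods with budget $m$. Restricting the infimum to deterministic methods gives $\err_m^{\det}$, and restricting it to randomized nonadaptive methods gives $\err_m^{\mathrm{non}}$.
\end{definition}

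\subsection{Quantization map}

\begin{definition}[Quantizers]
A \emph{quantizer} with threshold $\e_p>0$ is a Borel map $Q\colon\R\to\R$ that vanishes on $[-\e_p,\e_p]$. Its \emph{rounding error} is $\delta_Q=\sup_{|t|\le2R}|Q(t)-t|$. It has \emph{at most $J$ levels} if $[-2R,2R]$ splits into at most $J$ intervals on each of which $Q$ is constant. The \emph{dead-zone quantizer} is $Q(t)=t\,\one[|t|>\e_p]$.
\end{definition}

Fixed-point and floating-point rounding have finitely many levels. The dead-zone quantizer does not.

\subsection{Neural network classes}

A network of depth $L$ is a map $\phi^L\circ\sigma\circ\dots\circ\sigma\circ\phi^1$ with affine maps $\phi^\ell$. We write $\cH=\cH^q_{(d,B,\dots,B,1),c}$ for the class of functions on $[0,1]^d$ given by networks of depth $L$ and hidden width $B$ in which every weight matrix and every bias vector has $\ell^q$ norm at most $c$. H\"older's inequality gives $|u|\le R+c\le 2R$ for $u\in\cH$. All errors below refer to $\cH$.

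\section{Main result}

\begin{theorem}[Main result]\label{thm:main}
For every $\gamma\in(0,1]$ there is a constant $C=C(\gamma)$ with the following property. Let $p\in[1,\infty)$ and $q\in[1,\infty]$, and assume
\begin{equation}\label{eq:regime}
B\ge\max\{2d,C\},\qquad C\le L\le B^{1/\gamma},\qquad B^\gamma\le\tilde c\le B^{1/\gamma}.
\end{equation}
Put $m_*=B^{L/C}$, and let $Q$ be a quantizer with $\e_p\ge Re^{-m_*}$.
\begin{enumerate}
\item If $Q$ has at most $e^{m_*}$ levels and $\Lambda\le m\le m_*$, then
\[
\frac RC\left(\frac{\Lambda}{m\ln(em/\Lambda)}\right)^{1/p}\le\err^{MC}_m\le 8\delta_Q+CR\left(\frac{\Lambda}{m\ln(em/\Lambda)}\right)^{1/p}.
\]
\item If $\Lambda\le m\le m_*^d$, then
\[
\frac RC\Big(\frac\Lambda m\Big)^{1/p}\le\err_m^{\det}\le2\delta_Q+CR\Big(\frac\Lambda m\Big)^{1/p}.
\]
If $Q$ has at most $e^{m_*}$ levels, the same bounds hold for $\err_m^{\mathrm{non}}$.
\item If $1\le m\le m_*^d$, then $\err_m^{MC}\ge C^{-1}Rm^{-1/p}$. For the dead-zone quantizer and $m\ge4P+2$, conversely, $\err_m^{MC}\le\e_p+CRm^{-1/p}$.
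\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
A constant fraction of the $B^2L$ weights can be used as a table, and each entry can hold on the order of $L\ln B$ bits. The network can therefore look up an arbitrary string of about $\Lambda$ bits (Lemma~\ref{lem:memory}). We divide the cube into $K$ groups of $M$ cells and switch on one cell in each group. This takes $K\log_2M\approx\Lambda$ bits. If $KM$ is a large multiple of $m$, most active cells are never found, and the error is of order $RM^{-1/p}$. Solving for $M$ gives the rate in item~1. For item~2 we instead put an arbitrary pattern of about $\Lambda$ cells into a region of volume about $\Lambda/m$.

The hard network combines two outputs: the bit of the current cell, and a mask that does not depend on the stored string. The mask suppresses the regions where the bit is computed unreliably. Both outputs pass through a superattracting iteration, so that the shape of an active cell is almost independent of the other cells (Theorem~\ref{thm:hard}). The remaining dependence is small enough for a union bound over the whole decision tree of the algorithm (Lemma~\ref{lem:leak}).

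The upper bounds in items 1 and 2 use only the metric entropy of $\cH$. For the dead-zone quantizer, one nonzero answer gives access to exact values on an open set, and these determine the network. The full proof is at the end of Subsection~\ref{sub:final}.
\end{proof}

\begin{remark}[Role of the quantizer]
Uniform rounding and the dead-zone quantizer can have the same threshold and the same rounding error. By items 1 and 3, their sample complexities nevertheless differ by a factor of order $\Lambda$, up to a logarithm. This remains true when the uniform quantizer keeps exponentially many bits.
\end{remark}

\begin{remark}[Range of parameters]
The constant does not depend on $p$, $q$ or $d$. Since $\Lambda\le B^{3+2/\gamma}$, the ranges of $m$ are nonempty once $L$ exceeds a constant. The range in items 2 and 3 agrees with that of \cite{GT} up to a constant factor in the exponent. For quantizers with finitely many levels, we do not determine $\err_m^{MC}$ between $m_*$ and $m_*^d$. Condition \eqref{eq:regime} excludes superpolynomial depth, and also $q\le2$ with fixed $c$. We have not optimized $C$, so our result does not replace the explicit numerical bounds of \cite{GT} for small architectures.
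\end{remark}

\section{Auxiliary results and proofs}

Fix an integer $\kappa\ge3$. We consider integers $n=2^\nu$, $b$ and $T$ with
\begin{equation}\label{eq:nbT}
n^2\le b\le n^\kappa,\qquad 1\le T\le n^\kappa,\qquad\text{and put}\qquad N=n^T,\qquad\Lambda_0=\tfrac12b^2T^2\nu .
\end{equation}
Later $b$ and $T$ will be proportional to $B$ and $L$, and $n$ will be a small power of $B$.

A \emph{constant}, including one implied by $O(\cdot)$, may depend on $\kappa$ and on constants chosen before it. It never depends on $n,b,T$ or on data such as table entries and summation indices. We always assume that $n$ exceeds a suitable constant. A quantity is \emph{moderate} if its absolute value is at most $N^{O(1)}$. In particular, $b$ and $T$ are moderate.

The size of an affine map $\phi(x)=Wx+v$ is measured by
\[
\load(\phi)=\|v\|_\infty+\sum_j\max_i|W_{ij}| .
\]
The load of a network is the largest load of its affine maps. Loads are subadditive when maps are placed side by side, and
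\begin{equation}\label{eq:load}
\load(\phi_2\circ\phi_1)\le\load(\phi_2)\,(1+\load(\phi_1)).
\end{equation}
Lemma~\ref{lem:embed} will convert a bound on the load into the $\ell^q$ constraint.

\subsection{Properties of iterated step networks}

The first network below is the iteration used in \cite{GT}. The second is much flatter.

\begin{lemma}[Step networks]\label{lem:step}
Let $t\ge1$ be an integer and $\theta_t=\frac12(1+\sigma_n^{\,2t+1})$. There is a network $\chi_t\colon\R\to\R$ of width $n$, depth $O(t)$ and load $O(n^2)$, whose first affine map is $z\mapsto nz$, such that for $|z|\ge n^{-t}$,
\[
\big|\theta_t(z)-\one[z>0]\big|\le e^{-n},\qquad\big|\chi_t(z)-\one[z>0]\big|\le\exp(-n^t).
\]
\end{lemma}

\begin{proof}
For $z\ge0$ we have
\begin{equation}\label{eq:grow}
\sigma_n(z)\ge\tfrac12\min\{nz,1\}\ge\min\{\sqrt n\,z,\tfrac12\}.
\end{equation}
Hence $z\ge n^{-t}$ implies $\sigma_n^{\,2t+1}(z)\ge\tanh(n/2)\ge1-2e^{-n}$. The first estimate follows by oddness.

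Next, define
\[
S_0(z)=\prod_{k=1}^n\frac{e^{2nz}-1}{e^{2nz}+4^k}=1-\sum_{k=1}^n\rho_k\big(1-\sigma(nz-k\ln2)\big).
\]
The second expression is the partial fraction expansion in the variable $e^{2nz}$. Its coefficients satisfy
\[
|\rho_k|=\frac{1+4^{-k}}2\prod_{j\ne k}\frac{4^k+1}{|4^j-4^k|}\le\frac{(1+4^{-k})^k}{2\prod_{i\ge1}(1-4^{-i})}\le1,
\]
because the factors with $j>k$ are smaller than one. Also, $S_0(1)\ge1-\sum_k(4^k+1)e^{-2n}\ge\frac12$.

Thus $S=S_0/S_0(1)$ is a network with one hidden layer of width $n$ and with load $O(n)$. It is $2n^2$-Lipschitz and satisfies $S(1)=1$. For $|z|\le1/(2n)$ the product formula gives
\[
|S(z)|\le2\,(4n|z|)^n\,2^{-n(n+1)}\le|z|^n .
\]
Put $\Sigma(z)=1-S(1-S(z))$. For $i\in\{0,1\}$ and $|z-i|\le e^{-n}$, these properties yield
\[
|\Sigma(z)-i|\le(2n^2|z-i|)^n\le|z-i|^{n/2}.
\]
Since $(n/2)^{2t}\ge n^t$, the network $\chi_t=\Sigma^{2t}\circ\theta_t$ has the stated accuracy. Its load is $O(n^2)$ by \eqref{eq:load}.
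\end{proof}

\subsection{Computing with small signals}

We represent a vector $x$ by $N^{-\alpha}x$ for a large constant $\alpha$. At this scale $\sigma$ is almost linear, and $O(T)$ layers suffice to amplify a signal to unit size.

\begin{definition}[Computable maps]\label{def:comp}
A \emph{circuit} is a network of width $O(b)$, depth $O(T)$ and load $O(n^3)$. Let $F\colon D\to\R^l$ with $D\subset\R^k$ and $k,l=O(b)$, and suppose that all arguments and values of $F$ are moderate. We call $F$ \emph{computable} if for every constant $a$ there is a constant $a'$ with the following property. For every sufficiently large constant $\alpha$, there are a constant $\beta$ and a circuit $\Psi$ such that
\[
\big\|N^\beta\Psi(N^{-\alpha}x')-F(x)\big\|_\infty\le N^{-a}\qquad\text{whenever }x\in D\text{ and }\|x'-x\|_\infty\le N^{-a'}.
\]
\end{definition}

Scaling an input or an output down does not increase the load. We may therefore take $\alpha$ to be an integer, and we may enlarge $\beta$ at will. In particular, we may assume that the last affine map of $\Psi$ has load at most one.

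A map is \emph{elementary} if it is a composition of $O(1)$ affine maps with moderate coefficients and coordinatewise products, all in dimension $O(b)$. The \emph{code} of an integer $0\le k<n^r$, with $r$ constant, is the vector in $\{0,1\}^{rn}$ that indicates the value of each base-$n$ digit of $k$. For fixed $k'$, the indicator $\one[k=k']$ is a product of $r$ entries of the code.

\begin{lemma}[Basic operations]\label{lem:basic}\leavevmode
\begin{enumerate}
\item If $F_1,F_2$ are computable, then so are $F_2\circ F_1$ and $(F_1,F_2)$, when defined.
\item Elementary maps are computable on moderate sets, by circuits of depth $O(1)$.
\item The map $(z_i)\mapsto(\one[z_i>0])$ on $O(n)$ coordinates is computable on every set where all $z_i$ and $1/z_i$ are moderate.
\item The number $\lfloor y\rfloor$ and its code are computable on every set where $0\le y\le n^{O(1)}$ and $1/\operatorname{dist}(y,\mathbb Z)$ is moderate. So are the code of an integer $0\le k\le n^{O(1)}$, and its quotient and remainder on division by a fixed positive integer $k'\le n^{O(1)}$.
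\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1.} For the composition, compute $F_1$ to the accuracy $a'$ required by $F_2$, and use its output exponent $\beta$ as the input exponent of $F_2$. The load at the junction is controlled by \eqref{eq:load}.

For the pair, place the circuits side by side and prolong the shorter one by \emph{wires}. A wire is a chain of neurons $\sigma_\lambda$ with $\lambda=n^{-\kappa}$, so $O(b)$ wires have load $O(1)$. We have
\[
|\lambda^{-t}\sigma_\lambda^{\,t}(z)-z|\le\sum_{i=1}^t\lambda^{-i}\,|\lambda^iz|^3/3\le|z|^3 .
\]
Hence a moderate vector represented at scale $N^{-\beta}$ passes through $t=O(T)$ layers with error $N^{O(1)-2\beta}$. It arrives at scale $\lambda^tN^{-\beta}\ge N^{-O(1)}$. Take $\beta$ large, and finally reduce both outputs to a common scale.

\textbf{2.} For $F(x)=Wx+v$ take $\Psi(y)=N^{-\beta}(N^\alpha Wy+v)$ with $\beta$ large. For products, multiply the inputs by $\lambda$ and apply the standard formula (cf.\ \cite{KS,DLM})
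\[
\sigma(1+u+v)-\sigma(1+u)-\sigma(1+v)+\sigma(1)=\sigma''(1)\,uv+O(|u|^3+|v|^3).
\]
Since $\sigma''(1)\ne0$, the error after rescaling is $N^{O(1)}(N^{-\alpha}+N^{-a'})$.

\textbf{3.} Choose $a'$ so that $N^{-a'}\le|z_i|/2$. Apply $\chi_t$ to each coordinate, where $t=O(T)$ satisfies $n^{-t}\le N^{-\alpha}|z_i|/2$ and $\exp(-n^t)\le N^{-a}$. The width is $O(n^2)$ and the load is $O(n^3)$.

\textbf{4.} Let $y<n^r$. The indicators $\one[y>jn^{r-1}]$, $1\le j<n$, are computable by item~3. The leading digit of $\lfloor y\rfloor$ and the corresponding part of the code are affine functions of them. Subtract $n^{r-1}$ times this digit and repeat, $r$ times in all. For the last statement take $y=k+\frac12$ or $y=(k+\frac12)/k'$.
\end{proof}

Lemma~\ref{lem:basic} may be applied only $O(1)$ times. The next lemma handles $T$ operations at once. We say that maps $v_0,\dots,v_{T-1}$ on $D$ form a \emph{stream} if Definition~\ref{def:comp} holds for all of them with one circuit and one $\beta$, where $v_t$ is read by an affine map from a hidden layer $\ell_t$, and $\ell_0<\dots<\ell_{T-1}$.

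\begin{lemma}[Accumulation]\label{lem:acc}
Let $(v_t)$ be a stream on $D$, and let $F_0,\dots,F_{T-1}$ be real-valued elementary maps. Then $(y,z)\mapsto\sum_tF_t(y,v_t(z))$ is computable for moderate $y$ and $z\in D$. Likewise, a sum $\sum_tF_t(y)$ of elementary maps is computable.
\end{lemma}

\begin{proof}
Carry $y$ on wires alongside the circuit of the stream. If there is no stream, put $\ell_t=t+1$. At layer $\ell_t$, both $y$ and $v_t(z)$ are available to any prescribed accuracy $N^{-O(1)}$, and they can be reduced to a scale $N^{-O(1)}$ that is independent of $t$. Attach there the circuit of depth $O(1)$ for $F_t$. Every layer meets $O(1)$ of the attached circuits, so the width remains $O(b)$ and the load $O(n^3)$.

Let $w_\ell$ be the sum of those approximate values $F_t$ that can be read from layer $\ell$. Add one more neuron per layer, starting from $0$ and obeying $s_{\ell+1}=\sigma(s_\ell+N^{-\beta}w_\ell)$, with $\beta$ a large constant. Its final value, multiplied by $N^\beta$, differs from $\sum_\ell w_\ell$ by at most $O(T)N^{-2\beta}(\sum_\ell|w_\ell|)^3$. Since $T$ and the $w_\ell$ are moderate, every accuracy $N^{-a}$ can be reached.
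\end{proof}

\begin{lemma}[Tables]\label{lem:table}
Every map $V\colon\{0,\dots,b^2T-1\}\to[0,1]$ is computable.
\end{lemma}

\begin{proof}
Write the argument as $(tb+j)b+i$ with $0\le i,j<b$, and compute the codes of $t,j,i$. The desired value is
\[
\sum_{t'<T}\one[t=t']\sum_{j'<b}\one[j=j']\sum_{i'<b}V\big((t'b+j')b+i'\big)\,\one[i=i'] .
\]
For fixed $t'$, the innermost sums form a linear map $\R^b\to\R^b$. Each term of the outer sum is therefore an elementary function of the codes, and Lemma~\ref{lem:acc} applies.
\end{proof}

\subsection{Analysis of the digit map}

Extracting $T$ ordinary digits by $T$ successive thresholds as above would take order $T^2$ layers. We avoid this by defining the digits through the orbit of a network. The same digits will describe the cells of the cube and decode the table entries. The function $h$ below detects the points whose digits are unreliable.

\begin{lemma}[Digit map]\label{lem:digit}
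There are a closed set $D\subset[0,1]$, a Borel map $\iota\colon[0,1]\to\{0,\dots,N-1\}$ and a continuous function $h\colon[0,1]\to[0,\infty)$ such that:
\begin{enumerate}
\item $h\ge\frac34$ outside $D$, and every set $\{\iota=i,\ h\le\frac14\}$ contains an interval of length $1/(4N)$;
\item $h$ is computable on $[0,1]$;
\item for every integer $1\le\mu\le\nu T$, the map $(k,x)\mapsto\lfloor\iota(x)/2^{k\mu}\rfloor\bmod2^\mu$ is computable for integers $0\le k<\lfloor\nu T/\mu\rfloor$ and $x\in D$. In particular, $\iota$ is computable on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: An amplifier.} Put $\Pi_t(z)=\sigma_n^{\,t}(z/n^t)$. Since $\Pi_{t+1}(z)=\sigma_n^{\,t}(\sigma(z/n^t))$ and $\sigma_n^{\,t}$ is $n^t$-Lipschitz, we have $|\Pi_{t+1}(z)-\Pi_t(z)|\le|z|^3n^{-2t}/3$. So $\Pi_t$ converges to a $1$-Lipschitz function $\Pi$, the classical Poincar\'e function of $\sigma_n$. It satisfies $\Pi(0)=0$ and
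\begin{equation}\label{eq:Pi}
|\Pi(z)-\Pi_t(z)|\le|z|^3n^{-2t}\qquad(t\ge0).
\end{equation}

\textbf{Step 2: A sawtooth.} Put $\delta=n^{-\kappa-1}$, $r=2\kappa+2$ and $\bar\theta(y)=\theta_r(\delta y)$. The function $\bar\theta$ is increasing, takes values in $(0,1)$, and is within $e^{-n}$ of $\one[y>0]$ for $|y|\ge\delta$. Define
\[
G(x)=\frac1{1-8\delta}\Big(\frac n\delta\,\sigma^{2r+1}(\delta x)-\sum_{j=1}^{n-1}\bar\theta(nx-j)-4\delta\Big),\qquad
I_j=\Big[\frac{j+3\delta}n,\frac{j+1-3\delta}n\Big]
\]
for $0\le j<n$. Then $G'\le n/(1-8\delta)$ everywhere. On $I_j$, the large bracket differs from $nx-j-4\delta$ by at most $(2r+1)n\delta^2+ne^{-n}\le\delta$. Hence $G\le0$ at the left endpoint of $I_j$, and $G\ge1$ at the right endpoint.

For $x\in[0,1]$ put $x_0=\Pi(2\delta x)/\delta$ and $x_{t+1}=G(x_t)$. With $t$ ranging over $0\le t<T$ and $j$ over $1\le j<n$, define
\begin{gather*}
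D=\{x:|nx_t-j|\ge\delta\text{ for all }t,j\},\qquad j_t=\#\{j:nx_t>j\},\qquad\iota(x)=\sum_tj_tn^t,\\
h(x)=\sum_t\sum_j\big(\bar\theta(nx_t-j+2\delta)-\bar\theta(nx_t-j-2\delta)\big).
\end{gather*}

\textbf{Step 3: Proof of item 1.} All terms of $h$ are nonnegative. If $x\notin D$, one of them is at least $1-2e^{-n}$. If $x_t\in I_{i_t}$ for all $t<T$, then $j_t=i_t$ and $h(x)\le Tne^{-n}\le\frac14$.

Let $[y_1,y_2]\subset[0,1]$. In $I_j$, take the first point where $G=y_2$ and the last point before it where $G=y_1$. The interval between them is mapped into $[y_1,y_2]$, and its length is at least $(1-8\delta)(y_2-y_1)/n$. The map $x\mapsto x_0$ is $2$-Lipschitz and vanishes at $0$. By \eqref{eq:Pi} with $t=0$, it is at least $1$ at $x=1$. The same argument therefore applies to it, with the factor $\frac12$.

Starting from $[0,1]$, we pull back through $I_{i_{T-1}},\dots,I_{i_0}$ and then through $x\mapsto x_0$. This gives an interval with the prescribed digits, of length at least $\frac12(1-8\delta)^Tn^{-T}\ge1/(4N)$.

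\textbf{Step 4: Proof of items 2 and 3.} From the input $N^{-\alpha}x'$, the first $\alpha T$ layers compute $\Pi_{\alpha T}(2\delta x')$. By \eqref{eq:Pi}, this is within $N^{-2\alpha}+N^{-a'}$ of $\delta x_0$.

The map $y\mapsto\delta G(y/\delta)$ is an $n^{O(1)}$-Lipschitz network of width $n$, depth $O(1)$ and load $O(n^2)$, whose last affine map has load $O(n)$. Its $T$-fold iterate is a circuit by \eqref{eq:load}. It provides the numbers $\delta x_t$, one after another, with error $N^{O(1)}(N^{-2\alpha}+N^{-a'})$. The implied exponent here depends only on $\kappa$, so the error can be made smaller than any prescribed $N^{-a}$.

The $t$-th inner sum of $h$ is an $n^{O(1)}$-Lipschitz network of depth $O(1)$ in the variable $\delta x_t$. Its first affine map has load $O(n^2)$. Attaching these networks shows that the inner sums form a stream on $[0,1]$, and Lemma~\ref{lem:acc} gives item~2.

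For $x\in D$, attach instead $\chi_{r+1}$ to each of the approximations of $\delta(nx_t-j)$. These have the correct sign and absolute value at least $\delta^2/2\ge n^{-r-1}$. The results have error at most $\exp(-n^{r+1})\le N^{-a}$, because $\ln N\le n^{\kappa+1}$. The attached networks have depth $O(1)$, total width $O(n^2)$ and total load $O(n^3)$ in each layer. Hence the vectors $v_t=(\one[nx_t>j])_j$ form a stream on $D$.

Each binary digit $\operatorname{bit}_i(j_t)$ is an affine function of $v_t$. The map in item~3 equals
\[
\sum_{t<T}\ \sum_{i<\nu}\one\big[k=\lfloor(\nu t+i)/\mu\rfloor\big]\;2^{(\nu t+i)\bmod\mu}\,\operatorname{bit}_i(j_t).
\]
Each inner sum is an elementary function of $v_t$ and the code of $k$, so Lemma~\ref{lem:acc} applies again.
\end{proof}

\begin{lemma}[Memory]\label{lem:memory}
Let $1\le\mu\le\nu T$ and $K\mu\le\Lambda_0$. Then every map $\pi\colon\{0,\dots,K-1\}\to\{0,\dots,2^\mu-1\}$ is computable.
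\end{lemma}

\begin{proof}
Put $r=\lfloor\nu T/\mu\rfloor\ge\nu T/(2\mu)$, so that $K\le rb^2T$. Extend $\pi$ by zero. For $0\le i<b^2T$, use Lemma~\ref{lem:digit} to choose $V(i)\in D$ with $\iota(V(i))=\sum_{k<r}\pi(ir+k)2^{k\mu}$. Given the argument $ir+k$, compute $i$ and $k$ by Lemma~\ref{lem:basic}, then $V(i)$ by Lemma~\ref{lem:table}, and finally apply item~3 of Lemma~\ref{lem:digit}.
\end{proof}

\subsection{Construction of the hard networks}

From now on we assume \eqref{eq:regime}, and constants may depend on $\gamma$. Let $n$ be the largest power of two not exceeding $B^{\gamma/4}$, and put
\[
\kappa=\lceil5/\gamma^2\rceil,\qquad b=\lfloor B/C_0\rfloor,\qquad T=\lfloor L/C_0\rfloor .
\]
The constant $C_0\ge2$ depends only on $\kappa$ and is fixed in the proof of Theorem~\ref{thm:hard}. The constant $C$ of Theorem~\ref{thm:main} is chosen last.

For large $C$ we have $n\ge B^{\gamma/5}$. Hence $n^\kappa\ge\max\{B,L\}$, condition \eqref{eq:nbT} holds, and $N\ge B^{\gamma L/(10C_0)}$. Enlarging $C$, we also obtain
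\begin{equation}\label{eq:params}
\Lambda_0\le\Lambda=O(\Lambda_0),\qquad N\ge\Lambda^2\ge B^4,\qquad m_*\le N^{1/(2C_0)}\le N^{1/4}.
\end{equation}

\begin{lemma}[Meeting the norm constraint]\label{lem:embed}
Let $\Psi\colon\R^d\to\R$ be a network of depth $L-1$, hidden width at most $B/4$ and load at most $\tilde c/10$. Suppose that its first matrix has entries of size at most $1/B$, and that its first $2\kappa+3$ affine maps have no bias. Then $\omega R\,\sigma\circ\Psi\in\cH$ for all $\omega\in[-1,1]$.
\end{lemma}

\begin{proof}
Put $w=\tilde c/B=cB^{-2/q}\ge1/B$. An array with at most $B^2$ entries of size at most $w$ has $\ell^q$ norm at most $c$.

Consider a hidden neuron whose largest outgoing weight has size $g$. Replace it by $\max\{1,\lceil g/w\rceil\}$ copies that share its outgoing weights equally. After this has been done everywhere, all weights have size at most $w$, and the width is at most $B/4+B/10$.

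To remove the biases, add a block of $\lfloor B/4\rfloor$ neurons to each hidden layer. In the first layer they have zero weights and bias $w$. In later layers they receive weight $w$ from every neuron of the preceding block. Their common value in layer $\ell$ is $\sigma_{\bar c}^{\,\ell-1}(\sigma(w))$, where $\bar c=w\lfloor B/4\rfloor\ge\tilde c/5\ge n$. Since $\sigma(w)\ge n^{-\kappa-1}$, this value is at least $\frac12$ for $\ell\ge2\kappa+3$, by \eqref{eq:grow}. Each bias of $\Psi$ has size at most $\bar c/2$. It can therefore be supplied by weights of size at most $w$ from the preceding block.

Let the last hidden layer consist of $B$ copies of $\sigma\circ\Psi$, and give each the output weight $\omega cB^{-1/q}$. Fill the other layers with unused neurons.
\end{proof}

We now describe the functions to be hidden. Let $K,M$ be powers of two with $K\le\Lambda_0$ and $KM\le N$. From here on, $x^{(1)},\dots,x^{(d)}$ are the coordinates of $x\in[0,1]^d$. Put
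\[
y(x)=\frac{KM}N\Big(\iota(x^{(1)})+\frac12\Big),\qquad\cell(x)=\lfloor y(x)\rfloor\in\{0,\dots,KM-1\}.
\]
A \emph{pattern} is a set $\Theta$ of cells of one of two kinds.
\begin{itemize}
\item A \emph{scattered} pattern is $\{kM+\pi(k):0\le k<K\}$ with $\pi(k)\in\{0,\dots,M-1\}$. Here we require $M\ge2$ and $K\log_2M\le\Lambda_0$.
\item A \emph{clustered} pattern is any subset of a \emph{window} $\{jK,\dots,jK+K-1\}$, where $0\le j<M$.
\end{itemize}

A \emph{localization} is a pair $Z\subset Z^+$ of subsets of the cube. Either both are the whole cube, or they are defined by
\[
\|(x^{(2)},\dots,x^{(s+1)})-\xi\|_2\le\rho\qquad\text{and}\qquad\|(x^{(2)},\dots,x^{(s+1)})-\xi\|_2\le(1+1/s)\rho,
\]
respectively, where $1\le s\le\min\{d-1,b\}$, $\xi\in[0,1]^s$ and $1/(2N)\le\rho\le1$.

The \emph{core} of cell $i$ is $\{x\in Z:\cell(x)=i,\ h(x^{(1)})\le\frac14\}$. By Lemma~\ref{lem:digit}, it has volume at least $\vol(Z)/(4KM)$.

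\begin{theorem}[Construction of hard networks]\label{thm:hard}
For every localization there is a Borel function $\varphi\colon[0,1]^d\to[-1,1]$ that vanishes outside $Z^+$, is at least $\frac13$ on all cores, and has the following property. For every pattern $\Theta$ there is a function $f_\Theta$ with $|f_\Theta|\le R$ such that $\omega f_\Theta\in\cH$ for all $|\omega|\le1$, and
\[
\sup_x|f_\Theta(x)-f^0_\Theta(x)|\le Re^{-N},\qquad\text{where}\quad f^0_\Theta(x)=R\,\varphi(x)\,\one[\cell(x)\in\Theta].
\]
\end{theorem}

\begin{proof}
\textbf{Three computable bits.} First, $F_1=\one[\cell(x)\in\Theta]$ is computable on $\{x^{(1)}\in D\}$. Indeed, $y=y(x)$ is computable there, and both $y$ and $y/M$ have distance at least $1/(2N)$ from $\mathbb Z$. For a scattered pattern, compute $k=\lfloor y/M\rfloor$, then $\pi(k)$ by Lemma~\ref{lem:memory}, and then
\[
F_1=\one[y>kM+\pi(k)]-\one[y>kM+\pi(k)+1].
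\]
For a clustered pattern, compute $z=\one[y>jK]-\one[y>jK+K]$ and $k=\lfloor z(y-jK)+(1-z)/2\rfloor$. Then $F_1=z\,\one[jK+k\in\Theta]$, and Lemma~\ref{lem:memory} applies with $\mu=1$.

Second, $F_2=\one[h(x^{(1)})<\frac12]$ is computable on the set where $h(x^{(1)})\notin(\frac14,\frac34)$.

Third, $F_3=\one[x\in Z]$ is computable outside $Z^+\setminus Z$. For the trivial localization it is constant. Otherwise, the elementary function $(1+1/s)\rho^2-\|(x^{(2)},\dots,x^{(s+1)})-\xi\|_2^2$ is at least $\rho^2/s$ on $Z$ and at most $-\rho^2/s$ outside $Z^+$.

\textbf{Sharpening.} For each $i$, scale the relevant input coordinates down and pass them through $2\kappa+3$ layers of wires. Then apply a circuit for $2F_i-1$ with $a=1$. On the domain of $F_i$, the output has the sign of $2F_i-1$ and size at least $n^{-t}$, for some $t=O(T)$ that we may take to be at least $2T$. By \eqref{eq:grow}, further layers $\sigma_n$ preserve this property. We insert such layers and finish with $\chi_t$.

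For $C_0$ large, we obtain in this way networks $U_1,U_2,U_3$ of depth exactly $L-2$ and total width at most $B/4$, with
\[
|U_i-F_i|\le\zeta:=\exp(-N^2)\qquad\text{on the domain of }F_i .
\]
The networks $U_2$ and $U_3$ do not depend on $\Theta$.

\textbf{Combination.} Define
\[
\psi(u_1,u_2,u_3)=\sum_{\emptyset\ne I\subset\{1,2,3\}}(-1)^{|I|+1}\,\sigma\Big(\sum_{i\in I}u_i\Big).
\]
This function vanishes whenever one argument vanishes, and it is $4$-Lipschitz in each argument. Moreover, $\sigma(\psi(1,1,1))>0.36$.

The network $\psi(U_1,U_2,U_3)$ has depth $L-1$ and load $O(n^3)\le\tilde c/10$. Lemma~\ref{lem:embed} therefore applies to $f_\Theta=R\,\sigma(\psi(U_1,U_2,U_3))$. Put $\varphi=\sigma(\psi(1,U_2,U_3))$ on $\{x\in Z^+:x^{(1)}\in D\}$, and $\varphi=0$ elsewhere.

On this set we have $|U_1-F_1|\le\zeta$. Outside it, $|U_2|\le\zeta$ or $|U_3|\le\zeta$. In both cases $|f_\Theta-f_\Theta^0|\le4R\zeta\le Re^{-N}$. On a core, $U_2$ and $U_3$ are within $\zeta$ of $1$, so $\varphi\ge\frac13$.
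\end{proof}

\subsection{Ingredients for the upper bounds}

\begin{claim}[Nets]\label{cl:net}
There is a constant $C_1\ge1$ such that, for every $k\ge1$, the class $\cH$ has a net $V_k\subset\cH$ of radius $2^{-k}R$ in the uniform norm with $\ln|V_k|\le E_k:=C_1k\Lambda$.
\end{claim}

\begin{proof}
All parameters have size at most $c\le B^{1+1/\gamma}$, and $R\ge1$. Suppose that two admissible parameter vectors differ by at most $\tau$ in each entry. By induction over the layers, their realizations differ by at most $\tau(B+1)\sum_{i<L}(cB)^i\le\tau B^{O(L)}$. Divide $[-c,c]^P$ into cubes of side $2^{-k}B^{-O(L)}$, and pick one admissible point from each cube that contains one. Then $\ln|V_k|=O(P(k+L\ln B))$.
\end{proof}

\begin{claim}[Integrating tails]\label{cl:tail}
Let $g$ be a random function with $|u-g|\le4R$. Suppose that, for some $\eta,\rho\ge0$ and all $k\ge1$,
\[
\E\vol\{|u-g|>\eta+2^{3-k}R\}\le k^{13}\rho .
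\]
Then $\E\|u-g\|_p\le\eta+O(R\rho^{1/p})$, with an absolute implied constant.
\end{claim}

\begin{proof}
Pointwise, $(|u-g|-\eta)_+^p\le\sum_k(2^{4-k}R)^p\,\one[|u-g|>\eta+2^{3-k}R]$. Integrate, take expectations, and use Jensen's inequality.
\end{proof}

The next lemma is a real-valued form of the halving strategy with membership queries \cite{BCGKT,BGHM}.

\begin{lemma}[Halving with random tests]\label{lem:halving}
Let $V\subset\cH$ be finite with $\ln|V|\le E$, where $E\ge1$, and let $m\ge4E$ and $\eta>0$. There is a randomized method with $m$ samples such that, for every $u\in\cH$ with $\min_{f\in V}\|u-f\|_\infty+\delta_Q\le\eta$, its output $g$ satisfies
\[
\E\vol\{|u-g|>4\eta\}\le\frac{2E}{m\ln(m/(2E))}.
\]
\end{lemma}

\begin{proof}
Put $\vartheta=2E/m\le\frac12$. After receiving the answer $y$ at $x$, delete from $V$ all $f$ with $|f(x)-y|>\eta$. The best approximation of $u$ is never deleted.

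Call $x$ \emph{splitting} if every $y\in\R$ would delete at least $\vartheta|V|$ elements of the current set $V$. In each of $m$ steps, sample a splitting point if there is one. Otherwise perform a \emph{test}: let $g$ be the pointwise lower median of $V$, and sample a uniformly random point. There are at most $E/\vartheta=m/2$ splitting steps, so there are at least $\lceil m/2\rceil$ tests.

Consider a test at $x$. As $x$ is not splitting, more than $(1-\vartheta)|V|$ of the values $f(x)$ lie within $\eta$ of some $z$. In particular, $|g(x)-z|\le\eta$. If $|u(x)-g(x)|>4\eta$, the answer satisfies $|y-z|>2\eta$, and all these functions are deleted. This can happen in at most $E/\ln(1/\vartheta)$ tests.

Given the past, the probability that it happens in a test is $\vol\{|u-g|>4\eta\}$. It therefore suffices to output the median from one of the first $\lceil m/2\rceil$ tests, chosen uniformly at random.
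\end{proof}

\subsection{Completing the final bounds}\label{sub:final}

The \emph{site} of a window and a localization is the set of $x\in Z^+$ whose cell lies in the window.

\begin{lemma}[Random sites]\label{lem:site}
Let $K\le\Lambda_0$ be a power of two, and let $K\le m\le m_*^d$. There are a value of $M$ and a finitely supported random choice of a window and a localization with two properties. Every fixed point lies in the site with probability at most $K/(8m)$, and every core has volume at least $1/(192m)$.
\end{lemma}

\begin{proof}
If $16m\le N$, choose $M$ with $8m\le KM<16m$, a uniformly random window, and the trivial localization.

Otherwise $d\ge2$ by \eqref{eq:params}, and $s_0:=\min\{d-1,b\}\ge d/C_0$. Take $M=1$ and put $v=K/(48m)$. By \eqref{eq:params} we have $N^{-s_0}\le v\le N^{-1/2}$. Hence $s=\lceil\log_N(1/v)\rceil$ satisfies $1\le s\le s_0$ and $N^{-s}\le v\le N^{-s/2}$.

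Let $\rho$ be the radius of a ball of volume $v$ in $\R^s$. Comparison with the inscribed and circumscribed cubes gives
\[
\frac1{2N}\le\rho\le\frac12\sqrt{s/N}\le\frac1{4s}.
\]
Choose $\xi$ uniformly in $[\rho,1-\rho]^s$, a set of volume at least $\frac12$. Then $\vol(Z)=v$, and every core has volume at least $v/(4K)=1/(192m)$. A fixed point lies in $Z^+$ with probability at most $2ev<K/(8m)$. The bound $K/(8m)$ persists, uniformly in the point, if $\xi$ is drawn from a sufficiently fine grid.
\end{proof}

The next lemma shows that a sample reveals essentially one bit of the pattern. A deterministic method uses only point values, so it can also be run on $\omega f_\Theta^0$. The \emph{transcript} of this run consists of the sampled points $x_i$ and the bits $\one[x_i\in Z^+,\ \cell(x_i)\in\Theta]$.

\begin{lemma}[No leakage]\label{lem:leak}
Let $Q$ have at most $e^{m_*}$ levels and threshold $\e_p\ge Re^{-m_*}$. Let $A$ be a deterministic method with $2m$ samples. Assume that $m\le m_*$, or that $A$ is nonadaptive and $m\le m_*^d$.

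Fix $K$, $M$ and a localization whose cores have volume at least $v$. Let $\Theta$ be a random pattern, and let $\omega$ be independent of it and uniform on $\lceil e^N\rceil$ equispaced points of $[\frac12,1]$, including the endpoints. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\omega$ and the transcript. Then
\[
\E\|\omega f_\Theta-A(\omega f_\Theta)\|_p\ge\frac R{12}\,(2Kv)^{1/p}\,\frac{\E|\Theta\triangle\Theta'|}{2K}-3Re^{-N/2}.
\]
\end{lemma}

\begin{proof}
We may truncate the outputs of $A$ to $[-R,R]$.

\textbf{Step 1: Passing to $f^0_\Theta$.} Let $X$ be the set of all points that $A$ can sample on functions bounded by $R$. Then $|X|\le2m\,e^{2mm_*}$ in the first case, and $|X|\le2m$ in the second. In both cases $|X|\le e^{N/4}$, by \eqref{eq:params}.

Fix $\Theta$ and $x\in X$, and suppose that $Q(\omega f_\Theta(x))\ne Q(\omega f_\Theta^0(x))$. Then $Q$ has a discontinuity $\tau\in[-R,R]$ with $|\omega f^0_\Theta(x)-\tau|\le Re^{-N}\le\e_p/2$. There are at most $e^{m_*}$ such discontinuities, and each satisfies $|\tau|\ge\e_p$. It follows that $|f^0_\Theta(x)|\ge\e_p/2$.

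For given $x$ and $\tau$, the amplitude $\omega$ is thus confined to an interval of length $4Re^{-N}/\e_p\le4e^{m_*-N}$. This interval has probability at most $9e^{m_*-N}$. By a union bound, the runs on $\omega f_\Theta$ and $\omega f_\Theta^0$ coincide except with probability $9e^{N/4+2m_*-N}\le e^{-N/2}$. Since all errors are at most $2R$,
\[
\E\|\omega f_\Theta-A(\omega f_\Theta)\|_p\ge\E\|\omega f^0_\Theta-A(\omega f^0_\Theta)\|_p-3Re^{-N/2}.
\]

\textbf{Step 2: Comparing two patterns.} The profile $\varphi$ does not depend on $\Theta$, so $A(\omega f_\Theta^0)$ is determined by $\omega$ and the transcript. The triangle inequality gives
\[
\E\|\omega f^0_\Theta-A(\omega f^0_\Theta)\|_p\ge\tfrac12\,\E\|\omega f^0_\Theta-\omega f^0_{\Theta'}\|_p\ge\frac R{12}\,\E\big(v\,|\Theta\triangle\Theta'|\big)^{1/p},
\]
because the two functions differ by at least $R/6$ on the cores of $\Theta\triangle\Theta'$. Finally, use $|\Theta\triangle\Theta'|\le2K$ and $t^{1/p}\ge t$ for $t\in[0,1]$.
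\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We pass from deterministic to randomized methods as in \cite{BGV}. By Markov's inequality, a method with budget $m$ uses at most $2m$ samples with probability at least $\frac12$. Up to a factor $2$, it therefore suffices to bound from below the average error of deterministic methods with $2m$ samples under a finitely supported distribution on $\cH$. The same holds within the nonadaptive methods. Since $m\le e^{N/4}$, the term $3Re^{-N/2}$ in Lemma~\ref{lem:leak} is negligible compared with $R/m$.

\medskip
\textbf{Lower bound in item 1.} Let $M\ge4$ be the smallest power of two with $M/\log_2M\ge64m/\Lambda_0$. By minimality, $M/\log_2M<128m/\Lambda_0$. Since $M\ge16$, we have $\log_2M\le\sqrt M$. Hence $M\le(128m/\Lambda_0)^2\le N$, and
\begin{equation}\label{eq:M}
M=O\Big(\frac m\Lambda\ln\frac{em}\Lambda\Big).
\end{equation}
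In particular, $\log_2M\le\nu T\le\Lambda_0$. Let $K$ be the largest power of two with $K\log_2M\le\Lambda_0$. Then $32m\le KM\le128m\le N$.

Take the trivial localization and a scattered pattern with independent uniform values $\pi(k)$. Condition on $\omega$. The $k$-th \emph{group} consists of the cells $kM,\dots,kM+M-1$. Call it \emph{open} if the transcript visits at most $M/4$ of its cells and none of these is in $\Theta$.

At most $8m/M\le K/4$ groups have more than $M/4$ visited cells. Next, fix $k$ and all values of $\pi$ except $\pi(k)$, and run the method with all bits in group $k$ set to zero. This determines a list of the first at most $M/4$ distinct cells visited in that group. The true run finds the active cell among its first $M/4$ visited cells of the group only if that cell is on the list. This has probability at most $\frac14$. Hence the expected number of open groups is at least $K/2$.

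Given the transcript, $\pi$ is uniform on a product set. In an open group, $\pi(k)$ has at least $3M/4$ possible values, so two independent copies differ with probability at least $\frac12$. Thus $\E|\Theta\triangle\Theta'|\ge K/2$. Lemma~\ref{lem:leak} with $v=1/(4KM)$ bounds the average error from below by $\frac R{48}(2M)^{-1/p}-3Re^{-N/2}$. Now use \eqref{eq:M}.

\medskip
\textbf{Lower bounds in item 2.} Let $K$ be the largest power of two not exceeding $\Lambda_0$, and draw a site as in Lemma~\ref{lem:site}.

Run a deterministic method with $m$ samples on the zero function. Some site contains at most $K/8$ of the sampled points. Let $\Theta$ consist of the cells of its window that contain none of these at most $K/8$ points, so that $|\Theta|\ge K/2$. Then $f_\Theta^0$ vanishes at all $m$ points, and $|f_\Theta|\le Re^{-N}\le\e_p$ there. Hence $A(f_\Theta)=A(-f_\Theta)$. One of the two errors is at least $\|f_\Theta\|_p\ge\frac R4(K/(384m))^{1/p}$.

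For nonadaptive methods, let $\Theta$ be a uniformly random subset of the window. On average at most $K/4$ of the $2m$ points lie in the site. The transcript therefore leaves, on average, at least $3K/4$ of the independent bits of $\Theta$ undetermined, and $\E|\Theta\triangle\Theta'|\ge3K/8$. Apply Lemma~\ref{lem:leak} with $v=1/(192m)$ conditionally on the window and the localization, and average.

\medskip
\textbf{Lower bound in item 3.} Apply Lemma~\ref{lem:site} with $K=1$. Let $\Theta$ be the window, and let the target be $\pm f_\Theta$ with a uniformly random sign. With probability at least $\frac34$, the site avoids the $2m$ points sampled on the zero function, and then $A(f_\Theta)=A(-f_\Theta)$. The average error is at least $\frac34\cdot\frac R4(192m)^{-1/p}$.

\medskip
\textbf{Upper bound in item 1.} Put $t=m/\Lambda\ge1$ and $\rho=1/(t\ln(et))$. For $k\ge1$ let $m_k=\lfloor m/(2k^2)\rfloor$ and $\eta_k=\delta_Q+2^{-k}R$. Note that $\sum_km_k\le m$.

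If $m_k\ge4\sqrt t\,E_k$, apply Lemma~\ref{lem:halving} to the net $V_k$ of Claim~\ref{cl:net} with $m_k$ samples, and call the output $g_k$. Then $\E\vol\{|u-g_k|>4\eta_k\}\le16C_1k^3\rho$. Otherwise put $g_k=0$. In that case $\sqrt t\le10C_1k^3$, so $1\le t^2\rho=O(k^{12}\rho)$. Consequently, for every $k$,
\[
\E\vol\{|u-g_k|>4\eta_k\}=O(k^{12}\rho).
\]

For each $x$, consider the decreasing sequence of intervals
\[
[-2R,2R]\cap\bigcap_{1\le j\le k}[g_j(x)-4\eta_j,\ g_j(x)+4\eta_j],\qquad k=0,1,2,\dots
\]
Let $g(x)$ be the smallest point common to all its nonempty members. If $|u(x)-g_j(x)|\le4\eta_j$ for all $j\le k$, then $u(x)$ and $g(x)$ both lie in the $k$-th interval. They then differ by at most $8\delta_Q+2^{3-k}R$. A union bound over $j\le k$ and Claim~\ref{cl:tail} give the result.

\medskip
\textbf{Upper bound in item 2.} For $k\ge1$ and $f,f'\in V_k$, consider the set $\{|f-f'|>2\delta_Q+2^{1-k}R\}$. If its volume exceeds $3E_k/m$, then $m$ independent uniform points miss it with probability at most $e^{-3E_k}$. Since $\sum_ke^{2E_k}e^{-3E_k}<1$, there are $m$ fixed points that meet all these large sets.

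Sample at these points, and output any $g\in\cH$ that gives the same answers as $u$. Then $|u-g|\le2\delta_Q$ at the points. Let $f,f'\in V_k$ approximate $u$ and $g$. Their set contains no sampling point, so its volume is at most $3E_k/m$. Outside it, $|u-g|\le2\delta_Q+2^{2-k}R$. Claim~\ref{cl:tail} gives the bound, for a method that is both deterministic and nonadaptive.

\medskip
\textbf{Upper bound in item 3.} We use \cite[Corollary 1.6]{GT2}, which rests on \cite{Amir}; see also \cite{Sontag}. It states that, for every nonempty open $W\subset\R^d$, almost every $(2P+1)$-tuple of points of $W$ has the following property: two $\tanh$ networks of the given architecture that agree at these points agree everywhere. Fix such a tuple in the interior of every dyadic subcube of $[0,1]^d$.

Sample $m'=\lfloor m/2\rfloor$ uniform points. If some answer is nonzero, it is an exact value with $|u(x)|>\e_p$. The functions in $\cH$ have a common Lipschitz constant, so we can name a dyadic cube on which $|u|>\e_p$. Its tuple is then answered exactly and determines $u$.

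If all answers are zero, output $0$. With $v=\vol\{|u|>\e_p\}$, the expected error is at most
\[
\e_p+2R\,v^{1/p}e^{-vm'}\le\e_p+2R\,(m')^{-1/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Condition \eqref{eq:regime} holds with some $\gamma=\gamma(q,k)$ once $B$ is large. Uniform rounding has $\delta_Q\le\e_p$ and at most $4R/\e_p$ levels. After enlarging $C$, items 1 and 2 of Theorem~\ref{thm:main} therefore apply.

It remains to show that every method has error at least $\e_p$. Fill all hidden layers with the constant neurons from the proof of Lemma~\ref{lem:embed}. This shows that $\cH$ contains all constants in $[-R/2,R/2]$, and the constants $\pm\e_p$ give the same answers.
\end{proof}

\end{document}
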